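# Inapproximability of Continuous Clustering in $\ell_\infty$-metrics of Logarithmic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen-Addad and Karthik (FOCS'19) showed that $k$-means and $k$-median are hard to approximate to factors of 3.94 and 1.73 in the $O(\log n)$-dimensional $\ell_\infty$-metric, when the centers come from a list of candidates. They left undetermined the continuous case, where a center may be any point of the space. Cohen-Addad, Karthik and Lee later settled on the factors 4 and 2 for that case in polynomial dimension, and posed logarithmic dimension as an open problem.

We show that, under the Unique Games Conjecture (UGC), it is NP-hard to approximate in the $O(\log n)$-dimensional $\ell_\infty$-metric:

1. the continuous $k$-median objective to a factor of **1.458**;
2. the continuous $k$-means objective to a factor of **2.45**.

The same factors hold in $\ell_p$ for every sufficiently large $p$. They exceed $1+1/e$ and $1+3/e$, the values at which the classic reduction from max coverage stops once centers can be placed on input points.

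Our soundness analysis uses only the triangle inequality, so it applies in every metric space containing the input. The main ingredient is a covering problem in which a center is described by a pair of cross-intersecting set families.

## 1 Introduction

The $k$-median and $k$-means problems ask for $k$ centers minimizing the sum of the distances, or of the squared distances, from $n$ input points to their nearest centers. Cohen-Addad and Karthik [CK19] studied their hardness in $\ell_p$-metrics of dimension $O(\log n)$. Their strongest result concerns $\ell_\infty$, where they matched the factors $1+2/e$ and $1+8/e$ known for general metrics [GK99]. For $k$-median this cannot be improved, according to a recent preprint giving a $(1+2/e+\varepsilon)$-approximation in every metric [Ope26b].

**Discrete and continuous centers.** That result is for the *discrete* case, where the reduction supplies the allowed centers. For the *continuous* case in $\ell_\infty$, Table 1 of [CK19] has no entry.

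Cohen-Addad, Karthik and Lee [CKL21] proved the factors $2-\varepsilon$ and $4-\varepsilon$ for this case, using polynomially many dimensions. Their subsequent paper on the Johnson Coverage Hypothesis [CKL22] treats the continuous case in $\ell_0$, $\ell_1$ and $\ell_2$ of dimension $O(\log n)$. There too, the two $\ell_\infty$ entries are marked as open (Table 1 and Open Problem 5.5). We know of no later work that fills them.

**Previous Approaches.** The standard reduction [GK99] starts from max coverage [Fei98]. It puts an element at distance 1 from the sets containing it and at distance 3 from the other sets. If centers are unrestricted, an element can itself be a center, and it serves all elements sharing a set with it at distance 2. The factors then fall to $1+1/e$ and $1+3/e$. These are also the factors obtained in [CKL22] for the continuous case in $\ell_1$, under a dense form of their hypothesis.

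The closest work to ours is by Anand and Lee [AL24]. They consider finite metrics in which every point may be a center, and reach 1.416 for $k$-median under UGC by keeping the number of sets per element small. Their analysis has two kinds of centers to control: sets and elements.

In $\ell_\infty$ there are many more. Any pairwise intersecting balls have a common point, so every placement of a center that is consistent with the triangle inequality is available.

### 1.1 Our Results

Our main result fills the two open entries.

**Theorem 1.1** (Informal statement of Theorem 6.2). *Let $p=\infty$, or let $p$ be at least a sufficiently large absolute constant. Assuming UGC, given $n$ points of $\{0,\dots,6\}^{O(\log n)}$ in the $\ell_p$-metric, it is NP-hard to approximate*

- *the continuous $k$-median objective to a factor of 1.458;*
- *the continuous $k$-means objective to a factor of 2.45.*

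A proof of UGC has recently been announced [Ope26a]. Granting it, Theorem 1.1 is unconditional NP-hardness.

The theorem follows from a statement that does not mention coordinates (Theorem 5.1). We construct a bounded-degree graph metric for which the lower bound on the cost holds in *every* metric space containing the input points. In particular, the $k$-median bound exceeds that of [AL24] even though more centers are allowed.

The factor 1.458 cannot be raised very far. By a standard discretization, the algorithm of [Ope26b] gives a $(1+2/e+\varepsilon)$-approximation in $\ell_\infty$ of dimension $O(\log n)$ (Proposition 6.3). So, granting both preprints and P $\ne$ NP, the approximation threshold of continuous $k$-median in this dimension lies between 1.458 and 1.736. We do not determine it exactly.

| Setting | $k$-means | $k$-median | Source |
|---|---|---|---|
| Discrete, $\ell_\infty$, dimension $O(\log n)$ | 3.94 | 1.73 | [CK19] |
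| Continuous, $\ell_\infty$, dimension $\mathrm{poly}(n)$ | $4-\varepsilon$ | $2-\varepsilon$ | [CKL21] |
| Continuous, $\ell_1$, dimension $O(\log n)$ | 2.10† | 1.36† | [CKL22] |
| Finite metric, any point may be a center | 2.10 | 1.416* | [GK99], [AL24] |
| **Continuous, $\ell_\infty$, dimension $O(\log n)$** | **2.45*** | **1.458*** | **This paper** |

Table 1: Inapproximability factors. A star indicates UGC, and a dagger the dense Johnson Coverage Hypothesis.

### 1.2 Proof Overview

#### 1.2.1 Warm up

Consider the reduction of [AL24] on 3-uniform hypergraphs, whose vertices we call *blocks*. The input points are the edges. In the completeness case, half of the blocks cover almost all edges. An edge then meets the cover in one of the patterns $100,010,001,111$. The last pattern makes the three positions pairwise independent, which is the source of hardness [Hås01, AM09].

In the soundness case, suppose a solution opens an $a$ fraction of the blocks. Suppose it also opens some edges, which touch a $\tau$ fraction of the blocks. The budget is $a+\tau/3\le 1/2$, and the average $k$-median cost is about
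$$1+(1-a)^3+(1-a-\tau)^3 .$$
The minimum is only about 1.23. The pattern $111$ covers an edge three times, so the completeness case needs a large budget, and the soundness case profits from it.

#### 1.2.2 Whole and half incidences

We remove this waste. Each block holds many *labels*, and an edge is close to only a subset of the labels of each of its blocks. In the first position the subset contains all labels. In the other two positions it is a random half. We arrange that under the pattern $111$ only the first position covers the edge. The budget is unchanged, but the cost in the soundness case becomes
$$1+(1-a)(1-a/2)^2+(1-a-\tau)(1-a/2-\tau)^2,$$
whose minimum is about 1.4584.

The geometry dictates the fraction one half. Subsets containing more than half of the labels intersect pairwise, so a single point of $\ell_\infty$ would serve all of them. Even with halves, a center need not be a label: any intersecting family of subsets defines one.

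We handle such centers by approximating the families with juntas, following Dinur and Safra [DS05] and Khot and Regev [KR08]. Hypercontractivity then separates the labels from the blocks, and Håstad's analysis [Hås01] finishes the argument.

#### 1.2.3 Arbitrary centers and dimension reduction

A center could also lie between several blocks, at non-integral distances. We first lift the hypergraph to one of large girth, using a deterministic variant of the lift in [CKL21]. We then examine each center at the two radii $1+\sigma$ and $3-\sigma$ simultaneously. At these radii it acts either as a pair of cross-intersecting families inside one block, or as an edge touching three blocks. Integrating over $\sigma\in(0,1)$ recovers the cost.

All degrees are bounded. Hence the metric embeds in dimension $O(\log n)$, by combining the approach of Guruswami and Indyk [GI03] with the code-based hashing of [CK19].

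### 1.3 Organization of the Paper

Section 2 collects the tools we cite. Section 3 builds the lifting gadget and proves a numerical inequality. Section 4 proves hardness of the covering problem, and Section 5 turns it into hardness of clustering in arbitrary metric spaces. Section 6 reduces the dimension, and Section 7 lists open problems.

## 2 Preliminaries

**Notations.** We write $x_+=\max(x,0)$. For finite sets $P$ and $C$ in a metric space, let
$$\mathrm{cost}_z(P,C)=\sum_{e\in P}\min_{c\in C}\mathrm{dist}(e,c)^z .$$
Thus $z=1$ gives $k$-median and $z=2$ gives $k$-means. Unless stated otherwise, random choices are uniform.

### 2.1 Unique Games

A unique game is a bipartite multigraph on $W\cup U$ with a bijection $\pi:[R]\to[R]$ on each edge $(w,u)$. A labeling $\ell$ satisfies the edge if $\pi(\ell(w))=\ell(u)$. The value of the game is the largest fraction of edges that one labeling satisfies.

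**Conjecture 2.1** (UGC [Kho02], in its standard biregular form). *For every $\delta>0$ there is $R$ such that it is NP-hard to distinguish biregular unique games on $R$ labels of value at least $1-\delta$ from those of value at most $\delta$.*

We may assume that the degrees are bounded by a constant depending on $\delta$. This follows from the degree reduction of Moshkovitz and Raz [MR10], which we recall.

Replace each vertex $v$ on one side, of degree $D$, by $D$ copies. Take a $d$-regular bipartite expander between the edges at $v$ and the copies, with $d=d(\delta)$ and normalized second singular value at most $\delta$. Repeat each edge once for each copy adjacent to it. The value does not decrease.

Conversely, fix a labeling of the new game. Let $g_a$ be the fraction of edges at $v$ that the label $a$ would satisfy, and let $h_a$ be the fraction of copies labeled $a$. Both vectors sum to 1. By the expander mixing lemma, the satisfied fraction of the new edges at $v$ is at most
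$$\sum_a\big(g_ah_a+\delta\sqrt{g_ah_a}\big)\le\max_a g_a+\delta .$$
Applying this step to both sides in turn gives degrees $d$ and $d^2$, and raises the value by at most $2\delta$.

### 2.2 Boolean Functions

A *down-set* on a finite set $X$ is a family $\mathcal D\subseteq 2^X$, possibly empty, that is closed under taking subsets. Let $\mu_b$ be the product measure on $2^X$ that includes each element with probability $b$, and let $\mu=\mu_{1/2}$. Let $I_b(\mathcal D)$ be the expected number of elements whose flipping changes the membership in $\mathcal D$ of a set drawn from $\mu_b$. The following facts can be found in [O'D14, Chapters 8–10].

**Fact 2.2** (Margulis–Russo). *Every down-set satisfies $\frac{d}{db}\mu_b(\mathcal D)=-I_b(\mathcal D)$.*

**Fact 2.3** (Friedgut [Fri98]). *For all $K,\eta>0$ there is $J$ with the following property. If $b\in[1/4,1/2]$ and $I_b(\mathcal D)\le K$, then $\mathbf 1_{\mathcal D}$ agrees, outside a set of $\mu_b$-measure at most $\eta$, with a $\{0,1\}$-valued function of at most $J$ coordinates.*

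Fix $\eta\in(0,1)$. Let $\mathrm T$ be the noise operator that resamples each coordinate independently with probability $\eta$. Bonami's inequality $\|\mathrm Tf\|_2\le\|f\|_{1+(1-\eta)^2}$ implies the next fact.

**Fact 2.4.** *There is $\xi=\xi(\eta)\in(0,1)$ such that every $f:2^{[R]}\to[0,1]$ satisfies $\|\mathrm Tf\|_2^2\le(\mathbb E f)^{1+\xi}$ under $\mu$.*

### 2.3 Error Correcting Codes

**Theorem 2.5** ([GS96, SAK+01]; see [CK19, Theorem 2.1]). *For every prime square $Q>49$, there are polynomial-time encodable codes over an alphabet of size $Q$ with positive constant rate and relative distance at least $1-3/\sqrt Q$.*

## 3 Gadget Constructions

The *incidence graph* of a hypergraph joins each edge to the vertices it contains. Our first gadget is a colored hypergraph of constant size and large girth in which every color class looks random.

**Lemma 3.1.** *For all $K\in\mathbb N$ and $\varepsilon\in(0,1)$, there are integers $N$ and $M\ge N/\varepsilon$, and lists $G_1,\dots,G_K$ of $M$ triples in $[N]^3$ each, such that:*

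1. *Every triple has three distinct entries, and the incidence graph of all $KM$ triples has no cycle of length at most 12.*
2. *For every $c\in[K]$ and all $S_1,S_2,S_3\subseteq[N]$, the fraction of $G_c$ lying in $S_1\times S_2\times S_3$ is within $\varepsilon$ of $|S_1||S_2||S_3|/N^3$.*

*Proof.* Let $t=\lceil10/\varepsilon^2\rceil$, and draw $tN$ independent uniform triples for each list. By Hoeffding's inequality, the second property with error $\varepsilon/2$ fails with probability at most $2K8^Ne^{-5N}$.

The expected number of triples with a repeated entry is at most $3Kt$. The expected number of cycles of length $2j$ is at most $(KtN)^j6^jN^{-j}=(6Kt)^j$. So for large $N$ there is an outcome that has error $\varepsilon/2$ and at most $\sqrt N$ degenerate triples and short cycles in total.

Delete a triple from each of these, and delete further triples until every list has lost exactly $\lfloor\sqrt N\rfloor$. For large $N$ this changes each fraction by less than $\varepsilon/2$ and leaves $M\ge N/\varepsilon$. □

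The next inequality bounds the best use of a given budget of centers. Its linear term lets us average it over parts of the instance that receive different budgets.

**Lemma 3.2.** *Let $(\alpha,\gamma,\kappa,c)$ be taken from a row of Table 2. For all $a,\tau\ge0$ and $0\le s\le a/2$,*
$$\alpha(1-a)_+(1-s)_+^2+\gamma(1-a-\tau)_+(1-a+s-\tau)_+^2+\kappa\left(3a+\tau-\tfrac32\right)\ \ge\ c .$$

| $\alpha$ | $\gamma$ | $\kappa$ | $c$ | $s_0$ | $t_0$ | $\Phi(s_0,t_0)\ge$ | $\lambda$ | $\Lambda$ |
|---|---|---|---|---|---|---|---|---|
| 1 | 1 | 0.50304 | 0.4584 | 0.196 | 0.48 | 0.45845 | 0.014304 | 2.976 |
| 3 | 5 | 1.5873 | 1.4665 | 0.178 | 0.39 | 1.46664 | −0.054312 | 8.889 |
| 2 | 6 | 1.12716 | 1.0347 | 0.162 | 0.31 | 1.03477 | −0.015728 | 5.774 |

Table 2: Parameters for Lemma 3.2. The last five columns are used in its proof.

*Proof.* Every row has $c\le\kappa\le\gamma$. If $a\ge1$, the last term alone is at least $c$. So let $a<1$, and put $r=(1-a-\tau)_+$. Since $\tau\ge1-a-r$, the left side is at least
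$$\alpha(1-a)(1-s)^2+\gamma r(r+s)^2+\kappa\left(2a-r-\tfrac12\right).$$
For fixed $s\in[0,1/2]$ and $r\in[0,1]$, this expression is affine in $a\in[2s,1]$. It suffices to bound it at the two endpoints.

At $a=1$ it is at least $\kappa(r^3-r+3/2)\ge\kappa\ge c$.

At $a=2s$, writing $t=r+s$, it equals
$$\Phi(s,t)=\alpha(1-2s)(1-s)^2+\gamma t^2(t-s)+\kappa\left(5s-t-\tfrac12\right).$$
In every row $\kappa=\gamma t_0(3t_0-2s_0)$, so $\partial_t\Phi(s_0,t_0)=0$. Put
$$\lambda=\partial_s\Phi(s_0,t_0)=\alpha(-4+10s_0-6s_0^2)-\gamma t_0^2+5\kappa .$$
With $u=s-s_0$ and $v=t-t_0$, we have the exact expansion
$$\Phi(s,t)=\Phi(s_0,t_0)+\lambda u+\alpha(5-4s_0-2s)u^2+\gamma(2t_0+r)v^2-2\gamma t_0uv .$$
Now use $s\le1/2$, $r\ge0$ and $v^2-uv\ge-u^2/4$. With $\Lambda=4\alpha(1-s_0)-\gamma t_0/2$, we get
$$\Phi(s,t)\ge\Phi(s_0,t_0)+\lambda u+\Lambda u^2\ge\Phi(s_0,t_0)-\frac{\lambda^2}{4\Lambda}.$$
In the three rows, $\lambda^2/(4\Lambda)$ is below $2\cdot10^{-5}$, $9\cdot10^{-5}$ and $2\cdot10^{-5}$ respectively. Hence $\Phi(s,t)\ge c$. □

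## 4 Inapproximability of Covering Marked Hypergraphs

In this section we define the covering problem and prove that it is hard.

**Definition 4.1** (Marked hypergraph). *A marked hypergraph has a set $V$ of blocks, a set $X_v\subseteq[R]$ for each block $v$, and a multiset $E$ of edges. An edge is a triple $((v_1,A_1),(v_2,A_2),(v_3,A_3))$ with $A_i\subseteq X_{v_i}$. A pair $(v,a)\in V\times[R]$ covers this edge if $v=v_i$ and $a\in A_i$ for some $i$. The degree of a block is the number of times it occurs in edges.*

A *system* $\mathcal D$ consists of an integer $N$ and a down-set $\mathcal D_{v,j}$ on $X_v$ for every $v\in V$ and $j\in[N]$. The down-sets will record which sets are left unserved. Define
$$\mathrm{miss}(\mathcal D)=\mathop{\mathbb E}_{e\in E}\ \prod_{i=1}^3\Pr_{j}\left[A_i\in\mathcal D_{v_i,j}\right].$$
For a distribution $\nu_w$ on $V$, define
$$\mathrm{whole}_w(\mathcal D)=\Pr_{v\sim\nu_w,\,j}\left[X_v\in\mathcal D_{v,j}\right],\qquad \mathrm{half}_w(\mathcal D)=\mathop{\mathbb E}_{v\sim\nu_w,\,j}\mu(\mathcal D_{v,j}).$$

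**Theorem 4.2.** *For every $\varepsilon\in(0,1)$ there are constants $R,\Delta$ such that the following holds, assuming UGC. Given a marked hypergraph with degrees in $[1,\Delta]$, and distributions $(\nu_w)_{w\in W}$ whose average is uniform on $V$, it is NP-hard to distinguish between:*

- **Completeness:** *Some $|V|/2$ pairs cover at least a $1-\varepsilon$ fraction of the edges.*
- **Soundness:** *Every system $\mathcal D$, with any $N$, satisfies*
$$\mathrm{miss}(\mathcal D)\ge\mathbb E_w\left[\mathrm{whole}_w(\mathcal D)\cdot\mathrm{half}_w(\mathcal D)^2\right]-\varepsilon .$$

*Proof.* Fix a rational $\eta\in(0,\varepsilon/16]$. Let $J$ be given by Fact 2.3 for $K=2/\eta^2$ and error $\eta$, and let $\xi$ be given by Fact 2.4. Choose $\delta>0$ so small that
$$3\delta+2\sqrt{J(J\delta)^\xi}+\sqrt{\delta/\eta}\le\varepsilon/2 .\tag{1}$$
We reduce from a bounded-degree biregular unique game with parameter $\delta$.

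The blocks are the pairs $v=(u,X)$ with $u\in U$ and $X\subseteq[R]$, and we set $X_v=X$. The distribution $\nu_w$ picks the endpoint $u$ of a random edge at $w$, together with a uniform $X$. By biregularity, the average of the $\nu_w$ is uniform.

For a bias $b\le1/2$, an edge is sampled as follows.

1. Pick $w\in W$ and three independent random edges at $w$, with endpoints $u_i$ and bijections $\pi_i$.
2. Independently for each $a\in[R]$, pick a uniform row of the table below.

   | $x_1(a)\,x_2(a)\,x_3(a)$ | $y_1(a)\,y_2(a)\,y_3(a)$ |
   |---|---|
   | 100 | 100 |
   | 010 | 010 |
   | 001 | 001 |
   | 111 | 100 |

3. Independently for each $a$ and each $i\in\{2,3\}$, keep $y_i(a)$ with probability $2b$, and otherwise set it to 0.
4. Independently for each $a$ and $i$, with probability $\eta$ replace the pair $(x_i(a),y_i(a))$ by a fresh sample from its own marginal distribution.
5. Let $X_i$ and $Y_i$ be the supports of $x_i$ and $y_i$. Output the edge with $v_i=(u_i,\pi_iX_i)$ and $A_i=\pi_iY_i$.

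Each $v_i$ is uniform on $V$. We always have $A_1=X_{v_1}$. For $i=2,3$, the set $A_i$ has distribution $\mu_b$ on $X_{v_i}$, given $v_i$.

Our hypergraph uses the bias $b_0=(1-\eta)/2$. The probabilities in Steps 2–4 have a constant common denominator, so we list every outcome with proportional multiplicity. All degrees are positive and bounded by a constant.

**Completeness.** Let $\ell$ satisfy a $1-\delta$ fraction of the game. Choose the $|V|/2$ pairs $((u,X),\ell(u))$ with $\ell(u)\in X$.

All three edges in Step 1 are satisfied with probability at least $1-3\delta$. The row chosen for $a=\ell(w)$ has $y_i(a)=1$ for some $i$. This bit is untouched by Steps 3 and 4 with probability at least $1-2\eta$. If both events occur, then $\ell(u_i)\in A_i\subseteq X_{v_i}$, and the edge is covered. Finally, $3\delta+2\eta\le\varepsilon$.

**Soundness.** Suppose the game has value at most $\delta$, and fix a system $\mathcal D$. We first pass to a bias at which the down-sets are close to juntas.

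The function $b\mapsto\mathbb E_{v,j}\,\mu_b(\mathcal D_{v,j})$ takes values in $[0,1]$. By Fact 2.2 and the mean value theorem, some $b\in[b_0,1/2]$ satisfies $\mathbb E_{v,j}I_b(\mathcal D_{v,j})\le2/\eta$.

Performing Step 3 after Step 4 gives the same distribution on edges. So the edges at biases $b_0$ and $b$ can be coupled to have the same blocks, with sets at bias $b$ containing those at bias $b_0$. Since the families are down-sets, moving to bias $b$ can only decrease $\mathrm{miss}(\mathcal D)$. From now on we sample edges at bias $b$.

By Markov's inequality, all but an $\eta$ fraction of the pairs $(v,j)$ have $I_b(\mathcal D_{v,j})\le2/\eta^2$. For these pairs, Fact 2.3 gives a Boolean function $h_{v,j}$ depending on a set $L_{v,j}$ of at most $J$ labels. For the other pairs, put $h_{v,j}=0$ and $L_{v,j}=\emptyset$. Then
$$\mathop{\mathbb E}_{v,j}\ \mu_b\big(h_{v,j}\ne\mathbf 1_{\mathcal D_{v,j}}\big)\le2\eta .\tag{2}$$

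For each $w$, let $\omega=(u,\pi,j)$ denote a random edge at $w$ together with a random index $j$. For $Y\subseteq X\subseteq[R]$, define
$$f_w(X)=\Pr_\omega\left[\pi X\in\mathcal D_{(u,\pi X),j}\right],\qquad g_w(X,Y)=\mathop{\mathbb E}_\omega h_{(u,\pi X),j}(\pi Y).$$
Let $\bar g_w(X)$ be the mean of $g_w(X,Y)$ when $Y$ has distribution $\mu_b$ on $X$.

Let $(X_i^\circ,Y_i^\circ)$ be the sets before Step 4. We extend $\mathrm T$ to functions of $(X,Y)$ by averaging over Step 4 in position 2, or equivalently position 3. Norms of such functions refer to the distribution of $(X_2,Y_2)$. Applying (2) in positions 2 and 3 gives
$$\mathrm{miss}(\mathcal D)\ge\mathbb E_w\,\mathbb E\big[\mathrm Tf_w(X_1^\circ)\,\mathrm Tg_w(X_2^\circ,Y_2^\circ)\,\mathrm Tg_w(X_3^\circ,Y_3^\circ)\big]-4\eta .\tag{3}$$

We use two claims, which we prove afterwards. The first removes the dependence on the sets $Y_i$. The second makes the three blocks independent.

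**Claim 4.3.** $\mathbb E_w\|\mathrm T(g_w-\bar g_w)\|_2^2\le J(J\delta)^\xi$.

**Claim 4.4.** $\mathbb E_w\left|\mathbb E\big[\mathrm Tf_w(X_1^\circ)\,\mathrm T\bar g_w(X_2^\circ)\,\mathrm T\bar g_w(X_3^\circ)\big]-\mathbb Ef_w\cdot(\mathbb E\bar g_w)^2\right|\le\sqrt{\delta/\eta}$.

All three factors in (3) lie in $[0,1]$. By Claim 4.3, replacing both copies of $g_w$ with $\bar g_w$ costs at most $2\sqrt{J(J\delta)^\xi}$. Claim 4.4 then leaves $\mathbb E_w[\mathbb Ef_w\cdot(\mathbb E\bar g_w)^2]$.

We have $\mathbb Ef_w=\mathrm{whole}_w(\mathcal D)$. Every down-set has $\mu_b$-measure at least its $\mu$-measure, because $b\le1/2$. So (2) gives $\mathbb E\bar g_w\ge\mathrm{half}_w(\mathcal D)-\zeta_w$, where $\zeta_w\ge0$ and $\mathbb E_w\zeta_w\le2\eta$. It follows that $(\mathbb E\bar g_w)^2\ge\mathrm{half}_w(\mathcal D)^2-2\zeta_w$.

The total error is at most $8\eta+2\sqrt{J(J\delta)^\xi}+\sqrt{\delta/\eta}$, which is at most $\varepsilon$ by (1). □

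*Proof of Claim 4.3.* Fix $w$ and put $D=g_w-\bar g_w$. Then
$$\|\mathrm TD\|_2^2=\mathbb E[D(X,Y)D(X',Y')],$$
where $(X,Y)$ and $(X',Y')$ come from two independent applications of Step 4 to the same pair. Independently in each coordinate, the two pairs are copied from one sample with probability $(1-\eta)^2$, and are sampled independently otherwise.

Condition on $X$ and $X'$. In both alternatives, the law of $y(a)$ given $x(a)$ is unaffected by $x'(a)$. So $Y$ has distribution $\mu_b$ on $X$, and likewise $Y'$ on $X'$. Different coordinates remain independent.

Expand the two copies of $D$ using independent $\omega$ and $\omega'$. Each term is the conditional covariance of two Boolean functions. The first depends on the coordinates of $Y$ in $\pi^{-1}L_{(u,\pi X),j}$, and the second on the coordinates of $Y'$ in $\pi'^{-1}L_{(u',\pi'X'),j'}$. The covariance is zero if these two sets are disjoint, and is at most 1 in any case.

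Put
$$q_a(X)=\Pr_\omega\left[\pi(a)\in L_{(u,\pi X),j}\right],\qquad m_w=\max_a\mathbb Eq_a .$$
Note that $\sum_a\mathbb Eq_a\le J$. A union bound over the common coordinate and Fact 2.4 give
$$\|\mathrm TD\|_2^2\le\sum_a\mathbb E[q_a(X)q_a(X')]=\sum_a\|\mathrm Tq_a\|_2^2\le\sum_a(\mathbb Eq_a)^{1+\xi}\le Jm_w^\xi .$$

Now label each $w$ by an $a$ attaining $m_w$. Label each $u$ by a uniform element of $L_{(u,X),j}$ for random $X$ and $j$, or arbitrarily if this set is empty. In expectation, this satisfies at least a fraction $\mathbb E_wm_w/J$ of the game. Hence $\mathbb E_wm_w\le J\delta$, and the claim follows from the concavity of $m\mapsto m^\xi$. □

*Proof of Claim 4.4.* In each coordinate, $(x_1,x_2,x_3)$ is a uniform triple of odd parity before Step 4. In terms of Fourier coefficients, the inner expectation is therefore
$$\sum_{S\subseteq[R]}(-1)^{|S|}(1-\eta)^{3|S|}\,\widehat{f_w}(S)\,\widehat{\bar g_w}(S)^2 .$$
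The term $S=\emptyset$ is $\mathbb Ef_w\cdot(\mathbb E\bar g_w)^2$. By Parseval's identity, the remaining terms sum in absolute value to at most
$$\theta_w=\max_{S\ne\emptyset}(1-\eta)^{|S|}|\widehat{f_w}(S)| .$$
Let $S_w$ attain this maximum.

Put $f_u(X)=\Pr_j[X\in\mathcal D_{(u,X),j}]$, so that $\widehat{f_w}(S)=\mathbb E_{(u,\pi)}\widehat{f_u}(\pi S)$. Label $w$ by any element of $S_w$. To label $u$, draw a nonempty set $S$ with probability $\widehat{f_u}(S)^2$ and pick a uniform element of it. With the remaining probability, label $u$ arbitrarily.

A random edge at $w$ is then satisfied with probability at least
$$\frac{\mathbb E_{(u,\pi)}\widehat{f_u}(\pi S_w)^2}{|S_w|}\ge\frac{\widehat{f_w}(S_w)^2}{|S_w|}\ge\eta\,\theta_w^2 .$$
The last step uses $\eta t(1-\eta)^{2t}\le1$ for $t\ge1$. Hence $\mathbb E_w\theta_w^2\le\delta/\eta$, and the Cauchy–Schwarz inequality completes the proof. □

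## 5 Inapproximability of $k$-median and $k$-means in Arbitrary Host Spaces

We now pass from covering to clustering. For a graph $\Gamma$, let $\rho=\min(\mathrm{dist}_\Gamma,6)$, which is a metric on its nodes. A *host* of a set $P$ of nodes is any metric space containing $P$ in which $\mathrm{dist}(e,e')\ge\rho(e,e')$ for all $e,e'\in P$.

**Theorem 5.1.** *Let $\varepsilon\in(0,1)$, and assume UGC. Given a graph $\Gamma$ with $O_\varepsilon(n)$ nodes and maximum degree $O_\varepsilon(1)$, a set $P$ of $n$ nodes, and an integer $k$, it is NP-hard to distinguish between:*

- **Completeness:** *Some set $C$ of $k$ nodes has $\mathrm{cost}_z(P,C)\le(1+36\varepsilon)n$ in the metric $\rho$, for $z=1,2$.*
- **Soundness:** *In every host of $P$, every set $C$ of at most $k$ points has*
$$\mathrm{cost}_1(P,C)\ge(1.4584-10\varepsilon)n\qquad\text{and}\qquad\mathrm{cost}_2(P,C)\ge(2.4503-34\varepsilon)n .$$

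*Proof.* Start with an instance of Theorem 4.2. Greedily color its edges with $K=3\Delta$ colors, so that distinct edges sharing a block have different colors. Take the gadget of Lemma 3.1 for $K$ and $\varepsilon$. It has constant size, so it can be found by exhaustive search.

The *lifted blocks* are the pairs $(v,j)\in V\times[N]$. For each edge $((v_i,A_i))_{i\le3}$ of color $c$ and each triple $(j_1,j_2,j_3)\in G_c$, create a point of $P$. This point *meets* the lifted block $(v_i,j_i)$ *in the set* $A_i$, for $i=1,2,3$.

Let $B$ be the incidence graph between points and lifted blocks. Map each lifted block $(v,j)$ to $j$, and each point to its triple in the gadget. This map is injective on the neighbors of a point, since a triple has distinct entries. It is injective on the neighbors of a lifted block because of the coloring. So a cycle of $B$ maps to a non-backtracking closed walk of the same length in the gadget. Hence $B$ has no cycle of length at most 12.

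The graph $\Gamma$ is bipartite, with sides $P$ and $V\times[N]\times[R]$. A point is joined to $(v,j,a)$ if it meets $(v,j)$ in a set containing $a$. The degrees are bounded by a constant. Put $k=|V|N/2$. Since $n=|E|M\ge|V|N/(3\varepsilon)$, we have $k\le2\varepsilon n$, and $\Gamma$ has $O_\varepsilon(n)$ nodes.

For distinct points, $\rho$ takes the values 2, 4 and 6. If $\rho=2$, the points meet a common lifted block in intersecting sets. If $\rho\le4$, their distance in $B$ is at most 4.

**Completeness.** For each chosen pair $(v,a)$, open $(v,j,a)$ for all $j\in[N]$. At least $(1-\varepsilon)n$ points are at distance 1 from a center. The others are at distance at most 6.

**Soundness.** Fix a host, a set $C$ of at most $k$ centers, and $\sigma\in(0,1)$. For $c\in C$, put
$$S_c=\{e\in P:\mathrm{dist}(e,c)\le1+\sigma\},\qquad T_c=\{e\in P:\mathrm{dist}(e,c)<3-\sigma\}.$$
Then $S_c\subseteq T_c$. The following claim, proved below, describes all possible centers.

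**Claim 5.2.** *Each center $c$ is of one of two types.*

1. *All points of $T_c$ meet one lifted block $(v,j)$. Moreover, if $e\in S_c$ and $e'\in T_c$, possibly equal, then they meet $(v,j)$ in intersecting sets.*
2. *$|S_c|\le1$, and there are at most three lifted blocks such that every point of $T_c$ meets one of them.*

Fix a type for each center, together with its lifted blocks. Call a lifted block *touched* if it belongs to a center of type 2.

Consider a center $c$ of type 1 at $(v,j)$. Let $\mathcal S_c$ be the upward closure in $2^{X_v}$ of the sets in which the points of $S_c$ meet $(v,j)$. Define $\mathcal T_c$ from $T_c$ in the same way. If $A\in\mathcal S_c$, then $X_v\setminus A\notin\mathcal T_c$. Since also $\mathcal S_c\subseteq\mathcal T_c$, we get
$$\mu(\mathcal S_c)+\mu(\mathcal T_c)\le1,\qquad\mu(\mathcal S_c)\le1/2 .\tag{4}$$

We define two systems of down-sets.

- $\mathcal D_{v,j}$ is the complement of the union of the $\mathcal S_c$ over the type-1 centers at $(v,j)$.
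- $\mathcal D'_{v,j}$ is empty if $(v,j)$ is touched. Otherwise it is the complement of the union of the $\mathcal T_c$ over those centers.

Let $x_\sigma$ be the fraction of points with $\mathrm{dist}(e,C)>1+\sigma$, and let $y_\sigma$ be the fraction with $\mathrm{dist}(e,C)\ge3-\sigma$.

A point whose three sets lie in the corresponding down-sets of $\mathcal D'$ is in no $T_c$. A point whose three sets lie in those of $\mathcal D$ is in no $S_c$ of type 1. Centers of type 2 place at most $k\le2\varepsilon n$ points in their sets $S_c$. Applying the second property of Lemma 3.1 to each edge therefore gives
$$x_\sigma\ge\mathrm{miss}(\mathcal D)-3\varepsilon,\qquad y_\sigma\ge\mathrm{miss}(\mathcal D')-\varepsilon .\tag{5}$$

Fix $w$, and draw $v\sim\nu_w$ and $j\in[N]$. Let $a_w$ be the expected number of type-1 centers at $(v,j)$. Let $s_w$ be the expected sum of $\mu(\mathcal S_c)$ over these centers, and let $\tau_w$ be the probability that $(v,j)$ is touched. By (4), $s_w\le a_w/2$. Union bounds and (4) give
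$$\mathrm{whole}_w(\mathcal D)\ge1-a_w,\qquad\mathrm{half}_w(\mathcal D)\ge1-s_w,$$
$$\mathrm{whole}_w(\mathcal D')\ge1-a_w-\tau_w,\qquad\mathrm{half}_w(\mathcal D')\ge1-a_w+s_w-\tau_w .$$

The $\nu_w$ average to the uniform distribution, and a center of type 2 touches at most three lifted blocks. So
$$\mathbb E_w[3a_w+\tau_w]\le\frac{3k}{|V|N}=\frac32 .$$
Average Lemma 3.2 over $w$. Its linear term has nonpositive mean. Together with (5) and the soundness of Theorem 4.2, this shows that for every $\sigma\in(0,1)$,
$$\begin{aligned}x_\sigma+y_\sigma&\ge0.4584-8\varepsilon,\\ 3x_\sigma+5y_\sigma&\ge1.4665-32\varepsilon,\\ 2x_\sigma+6y_\sigma&\ge1.0347-32\varepsilon .\end{aligned}\tag{6}$$

It remains to integrate over $\sigma$. Distinct points are at distance at least 2, so at most $k\le2\varepsilon n$ points are at distance less than 1 from $C$. Writing $t^z$ as the integral of its derivative,
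$$\frac{\mathrm{cost}_z(P,C)}n\ge1-2\varepsilon+\int_0^1\Big(z(1+\sigma)^{z-1}x_\sigma+z(3-\sigma)^{z-1}y_\sigma\Big)\,d\sigma .$$
For $z=1$, the first inequality of (6) gives $1.4584-10\varepsilon$.

For $z=2$, the weights on $(x_\sigma,y_\sigma)$ are $(2+2\sigma,\,6-2\sigma)$. They move linearly from $(2,6)$ through $(3,5)$ to $(4,4)$. Taking convex combinations of the inequalities in (6), the integral is at least
$$\tfrac14(1.0347)+\tfrac12(1.4665)+\tfrac14(4\cdot0.4584)-32\varepsilon\ \ge\ 1.4503-32\varepsilon .$$
This gives $2.4503-34\varepsilon$. □

*Proof of Claim 5.2.* By the triangle inequality through $c$, distinct points $e\in S_c$ and $e'\in T_c$ have $\rho(e,e')<4$, and hence $\rho(e,e')=2$. Likewise, any two points of $T_c$ have $\rho<6$, and hence $\rho\le4$.

Suppose first that $S_c$ contains distinct points $e_1,e_2$. They meet a common lifted block, which is unique because $B$ has no 4-cycle. Every other point of $T_c$ shares a lifted block with $e_1$ and one with $e_2$. As $B$ has no 4-cycle or 6-cycle, it must meet the common block of $e_1$ and $e_2$.

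Distinct points $e\in S_c$ and $e'\in T_c$ share no other block, so they meet this one in intersecting sets. In particular, the set of each $e\in S_c$ is nonempty, which covers the case $e=e'$. Thus $c$ is of type 1.

Suppose now that $|S_c|\le1$. We may assume that $T_c$ is nonempty. It suffices to find a point $e^*$ within distance 2 in $B$ of every point of $T_c$, since its three lifted blocks then do the job. If no two points of $T_c$ are at distance 4 in $B$, any point of $T_c$ will do.

Otherwise, take $e,e'\in T_c$ at distance 4, and let $e^*$ be the midpoint of a shortest path between them. Let $e''\in T_c$, and add shortest paths from $e''$ to $e$ and to $e'$. The three paths have at most 12 edges in total, so their union is a tree.

Suppose the branch of this tree containing $e''$ has length $h$, and joins the path from $e$ to $e'$ at distance $i$ from $e^*$. Then $e''$ is at distance $h+i+2$ from one of $e,e'$. This distance is at most 4, so $h+i\le2$. Thus $c$ is of type 2. □

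## 6 Inapproximability of $k$-median and $k$-means in $O(\log n)$ Dimensions

### 6.1 Embedding via Codes

The next lemma is the embedding of bounded-degree metrics in the style of [GI03], with coordinates indexed by code symbols as in [CK19].

**Lemma 6.1.** *For every $\Delta$ there is $Q$ with the following property. Given a graph $\Gamma$ on $n$ nodes with maximum degree at most $\Delta$, one can compute in polynomial time a map $\psi$ from its nodes to $\{0,\dots,6\}^{Qm}$, where $m=O(\log n)$, such that for all nodes $x,y$ and all $p\in[1,\infty]$,*
$$(m/2)^{1/p}\rho(x,y)\le\|\psi(x)-\psi(y)\|_p\le(Qm)^{1/p}\rho(x,y).$$

*Proof.* Let $b$ bound the number of nodes in a ball of radius 5. Choose a prime square $Q>49$ with $3b/\sqrt Q\le1/2$. Using Theorem 2.5, assign distinct codewords of length $m=O(\log n)$ to the nodes.

For each position $i$ and symbol $s$, let $Z_{i,s}$ be the set of nodes whose codeword has $s$ in position $i$. Define
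$$\psi(x)_{i,s}=\min\big(\mathrm{dist}_\Gamma(x,Z_{i,s}),\,6\big).$$
Each coordinate is 1-Lipschitz for $\rho$, which gives the upper bound.

Now let $x\ne y$. At most $b$ nodes are at distance less than $\rho(x,y)$ from $y$, and $x$ is not among them. In at least $m/2$ positions $i$, the symbol $s$ of $x$ differs from the symbols of all these nodes. For each such position, $\psi(x)_{i,s}=0$ and $\psi(y)_{i,s}\ge\rho(x,y)$. This gives the lower bound. □

### 6.2 $k$-median and $k$-means without Candidate Centers

**Theorem 6.2.** *Assume UGC. There is a constant $p_0$ such that the following holds for each fixed $p\in[p_0,\infty]$ and $z\in\{1,2\}$. Put $r_1=1.458$ and $r_2=2.45$. Given a set $P\subseteq\{0,\dots,6\}^d$ of $n$ points with $d=O(\log n)$, an integer $k$, and a rational $\beta>0$, it is NP-hard to distinguish between the following cases in the $\ell_p$-metric:*

- **Completeness:** *Some set $C\subseteq\mathbb R^d$ of $k$ centers has $\mathrm{cost}_z(P,C)\le\beta$.*
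- **Soundness:** *Every set $C\subseteq\mathbb R^d$ of $k$ centers has $\mathrm{cost}_z(P,C)\ge r_z\beta$.*

*Proof.* Apply Theorem 5.1 with $\varepsilon=10^{-6}$, and embed the resulting graph by Lemma 6.1. The constant $Q$ does not depend on $p$. Choose $p_0$ so that $(2Q)^{1/p_0}\le1+\varepsilon$.

Divide all $\ell_p$-distances by $(m/2)^{1/p}$. Then $\mathbb R^d$ is a host of $P$, so the soundness bounds of Theorem 5.1 apply. The map $\psi$ expands $\rho$ by a factor of at most $1+\varepsilon$. So in the completeness case, the images of the chosen nodes have cost at most $(1+\varepsilon)^2(1+36\varepsilon)n$.

The ratio between the two cases exceeds $1.4583$ for $z=1$ and $2.4501$ for $z=2$. This slack allows us to choose a rational $\beta$ after undoing the scaling. □

### 6.3 A Limit on Further Improvement

The following consequence of [Ope26b] uses only a standard discretization; see also [CKL21, Section 5] on low dimensions.

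**Proposition 6.3.** *Suppose, as proved in the preprint [Ope26b], that metric $k$-median with candidate centers has a polynomial-time $(1+2/e+\varepsilon)$-approximation for every fixed $\varepsilon>0$. Then so does continuous $k$-median on integer points in the $\ell_\infty$-metric of dimension $d\le K\log n$, for every fixed $K$.*

*Proof.* Let $1/\varepsilon\ge2$ be an integer, and let $D$ be the diameter of the input. We may assume that each optimal center $c$ lies in the bounding box of the input. Let $x$ be the input point nearest to $c$, at distance $r\le D$.

If $r<\varepsilon$, move $c$ to $x$. Every input point other than $x$ is at distance at least $1-\varepsilon$ from $c$, so its distance grows by a factor of at most $1+2\varepsilon$.

Otherwise, take a power of two $L\in[r,2r)$, and round each coordinate of $c-x$ to the nearest multiple of $\varepsilon L$. This moves $c$ by at most $\varepsilon r$. Every input point is at distance at least $r$ from $c$, so its distance grows by a factor of at most $1+\varepsilon$.

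The new centers come from an explicit list of $n\cdot O(\log(2+D/\varepsilon))\cdot(2/\varepsilon+1)^d$ locations, which has polynomial size. Run the assumed algorithm with these candidates, and rescale $\varepsilon$. □

## 7 Open Problems

The main question is the exact threshold of continuous $k$-median in $\ell_\infty$ of dimension $O(\log n)$. The constants in Lemma 3.2 are essentially optimal for our table of four rows, so a substantial improvement for $k$-median needs a different construction.

Our constant $p_0$ depends on the parameters of the unique game and is very large. It would be interesting to know which factors hold for moderate values such as $p=4$.

Finally, our decoding uses bijective constraints to compare juntas on a common set of labels. Can the same factors be derived directly from label cover?
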